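\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\pp}{\mathsf p}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{Blo$Q$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vrad}{vrad}
\DeclareMathOperator{\gw}{gw}

\title{\alg: Optimal Regret under Linear Bellman Completeness\\ for Any Number of Actions}
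\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of time-inhomogeneous episodic reinforcement learning under linear Bellman completeness. With $d$-dimensional features, $A$ actions, horizon $H$ and total reward at most one per episode, the minimax regret over $T$ episodes is $\widetilde\Theta(\sqrt{dHT\min\{d,\log A\}})$ once $T$ exceeds a polynomial in $d$ and $H$. With polynomially many actions this is the rate of a tabular MDP with $d$ state-action pairs. It improves the previous bound under the same assumption by a factor $\sqrt{dH}$. The state space is arbitrary, and neither low-rank transitions nor closure under second moments is assumed. Our algorithm perturbs the reward independently on blocks of consecutive steps, and its analysis combines a dynamic programming inequality with the reverse Urysohn inequality. The algorithm is not computationally efficient.
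\end{abstract}

\section{Introduction}

A basic question in reinforcement learning (RL) is how much reward a learner must give up in order to explore. For finite state spaces the answer is known up to logarithms. With $S$ states, $A$ actions, horizon $H$ and total reward at most one per episode, the regret over $T$ episodes of a time-inhomogeneous MDP is $\widetilde\Theta(\sqrt{SAHT})$ \cite{azar,zzj,domingues}. For linear MDPs with $d$-dimensional features, the VO$Q$L algorithm of Agarwal, Jin and Zhang \cite{voql} and the concurrent algorithm of He et al.\ \cite{he} achieve $\widetilde O(d\sqrt{HT})$, which matches a lower bound of Zhou et al.\ \cite{zgs}.

These results leave two gaps. The first concerns the assumption. VO$Q$L needs the function class to contain the Bellman backup of \emph{every} bounded function, along with the conditional second moments. The usual assumption for value-based learning is Bellman completeness, which only asks for the backups of functions in the class. Under that assumption the best bound we know of is $\widetilde O(dH\sqrt T)$ \cite{eleanor}. The second gap concerns the rate. The lower bound of \cite{zgs} uses exponentially many actions, and $d\sqrt{HT}$ is too large by a factor $\sqrt d$ both for tabular MDPs and for linear bandits with few arms.

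The two gaps interact, because under completeness a few actions can simulate many. Let the actions be $\pm1$, let the state record the past actions, and take the features $(1,a^1,\dots,a^h,0,\dots,0)$ at step $h$. With a linear reward at the last step this MDP is Bellman complete, and it is a linear bandit with $2^H$ arms. Thus the learner can choose among exponentially many disjoint state distributions, which cannot happen in a low-dimensional linear MDP. It is therefore unclear whether a small action set helps at all when $H\ge d$. We show that it helps as much as it does in a bandit.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccc}
\toprule
Setting & Method & Regret\\
\midrule
tabular MDPs, $d=SA$ & UCB-Advantage \cite{zzj} & $\sqrt{dHT}$\\
\midrule
linear MDPs & LSVI-UCB \cite{lsvi} & $d^{3/2}H\sqrt T$\\
 & VO$Q$L \cite{voql}, LSVI-UCB++ \cite{he,zhao26} & $d\sqrt{HT}$\\
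\midrule
linear Bellman complete MDPs & ELEANOR \cite{eleanor} & $dH\sqrt T$\\
 & \alg\ (\textbf{Theorem~\ref{thm:main}}) & $\sqrt{dHT\min\{d,\log A\}}$\\
 & lower bound (\textbf{Theorem~\ref{thm:lower}}) & $\sqrt{dHT\min\{d,\log A\}}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Leading terms of the regret} for time-inhomogeneous MDPs with total reward in $[0,1]$, up to logarithms of $d,H,T,1/\delta$. Each setting contains the ones above it.}
\label{tab}
\end{table}

\paragraph{Model and Our Results.}
We assume linear Bellman completeness (Assumption~\ref{ass}) and nonnegative rewards that sum to at most one. Our algorithm, Blockwise-perturbed $Q$-learning (\alg), has regret
\[
\widetilde O\Bigl(\sqrt{dHT\min\{d,\log A\}}+\mathrm{poly}(d,H)\Bigr).
\]
The leading term is optimal in $d$, $H$, $T$ and $A$ together (Table~\ref{tab}). Completeness does more here than make the transitions learnable. If the rewards are linear but completeness fails, the regret can be $\Omega(\sqrt{dHT\min\{d,H\}})$ with two actions and \emph{known} transitions (Theorem~\ref{thm:lower}).

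\subsection{Overview of Techniques}

\paragraph{The cost of adapting to the noise.}
The value of a policy is linear in its mean features $\mu_\pi\in\R^{dH}$, and so, to first order, is the error of its estimated value. The regret is governed by how well a policy can align $\mu_\pi$ with the estimation noise. A union bound over the $A^H$ action sequences costs a factor $\sqrt{H\log A}$, and this cancels the factor $\sqrt H$ that variance weighting gains in \cite{voql}. We must show that a policy cannot spend $H\log A$ bits of choice on noise that is spread over all $dH$ dimensions.

\paragraph{Checkpoints.}
Under completeness, the optimal value of any later linear reward depends on the past only through the current mean feature, a vector in $\R^d$. Fix this vector at every $w$-th level, which takes about $dH/w$ bits. Subject to this constraint, a policy that sees the noise only one block of $w$ levels at a time does as well as one that sees all of it in advance (Lemma~\ref{lem:check}). Within a block there are only $w\log A$ bits of choice. For noise of dimension $k$ we can afford $w\approx dH/k$. The dimension times the number of bits is then $kw\log A\approx dH\log A$, whatever the value of $k$.

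\paragraph{From width to volume.}
Restricting to one of $e^k$ parts of a $k$-dimensional convex body can greatly reduce its Gaussian width, but the largest part loses only a constant factor in volume radius. We choose the subspace from the gradient of the Gaussian width with respect to the experimental design. On this subspace the reverse Urysohn inequality shows that large width forces large volume. Hence, whenever the design is poor, some blockwise perturbed policy improves it at the optimal rate.

\paragraph{Unknown transitions and variances.}
A warm start, whose regret is of lower order, estimates mean features well enough that their errors only enter through products of two small quantities. Variances enter only through empirical covariance matrices of temporal differences, so no model of the second moment is needed.

\section{Related Work}

\paragraph{Optimal regret with function approximation.}
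Sharp horizon dependence comes from the law of total variance and from splitting a regression target into a reference and a small remainder \cite{azar,zzj}. Agarwal et al.\ \cite{voql} and He et al.\ \cite{he} brought these ideas to model-free function approximation, and we use both. Later work reduces the switching cost \cite{mql} and obtains variance-dependent bounds with a smaller additive term \cite{zhao26}. For linear classes, all of these bounds are linear in $d$ and need closure under second moments.

\paragraph{Linear Bellman completeness.}
Regret bounds under completeness come from global optimism \cite{eleanor,golf}, and our warm start is a variant of ELEANOR. The lower bound in \cite{eleanor} allows unit reward noise at every step, so it does not apply when the total reward is at most one. Efficient algorithms are known for constantly many actions \cite{gm}, for deterministic transitions \cite{wu,mro}, and recently for arbitrary finite action sets \cite{fan}, with larger powers of $d$. Lemma~\ref{lem:greedy} is due to Golowich and Moitra \cite{gm}; we use the form and proof in \cite{fan}.

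\paragraph{Finite action sets and experimental design.}
For linear bandits with few arms, regret of order $\sqrt{dT}$ is classical \cite{auer,chu,lwz}. Designs that minimize a Gaussian width were developed for linear bandits in \cite{ks,wkj}, and experimental design was applied to linear MDPs in \cite{wj}. Our task is to bound the optimal width over all policies of a complete MDP and to find a design that attains the bound. We also borrow randomized value functions \cite{rlsvi}, doubly robust evaluation \cite{dr}, optimally weighted moment conditions \cite{hansen}, residual tests \cite{yatracos,zw}, online Lewis weights \cite{wy}, and the multiplicative regret invariant of \cite{monster}. Our use of the gradient of the width follows the characterization of the minimal mean width position in \cite{giann}. To our knowledge the checkpoint inequality and its combination with a volume argument are new.

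\section{Preliminaries}

We consider an episodic MDP with a measurable state space, a finite set of $A\ge2$ actions, horizon $H$ and a fixed initial distribution. At level $h\in[H]$, the pair $z^h=(x^h,a^h)$ produces a reward $r^h\ge0$ and a state $x^{h+1}$ from a kernel that may depend on $h$. From any level and state, the remaining rewards sum to at most one almost surely. Policies may be randomized and history dependent. We write $J(\pi)$ for the expected total reward, $J_\star$ for its maximum, and $R(\pi)=J_\star-J(\pi)$. A learner that plays $\pi_1,\dots,\pi_T$ has $\mathrm{Regret}(T)=\sum_tR(\pi_t)$.

\begin{assumption}[Linear Bellman completeness \cite{eleanor}]\label{ass}
The learner knows bounded feature maps $\phi^h$ with values in $\R^d$, and $\phi^{H+1}=0$. For every $h\in[H]$ and $v\in\R^d$ there is $\cT^hv\in\R^d$ such that, for all $z$,
\[
\E\bigl[r^h+\max\nolimits_a\ip{\phi^{h+1}(x^{h+1},a)}{v}\bigm|z^h=z\bigr]=\ip{\phi^h(z)}{\cT^hv}.
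\]
\end{assumption}

By prepending a level with one state and a constant feature, we may assume that the initial state $x^1$ is fixed. At each level we work in the span of the features. We still call it $\R^d$, since only upper bounds on its dimension are used. By John's theorem, after a change of basis
\begin{equation}\label{eq:john}
\|\phi^h(z)\|\le1\qquad\text{and}\qquad\|v\|\le\sqrt d\,\sup\nolimits_z|\ip{\phi^h(z)}v|\quad\text{for all }v.
\end{equation}

For $\theta=(\theta^h)_h\in\R^{dH}$, with $\theta^{H+1}=0$, let $Q_\theta^h=\ip{\phi^h}{\theta^h}$ and $V^h_\theta(x)=\max_aQ_\theta^h(x,a)$. Define the Bellman residual and the temporal difference
\[
\Delta_\theta^h=\theta^h-\cT^h\theta^{h+1},\qquad Y^h_\theta=Q^h_\theta(z^h)-r^h-V_\theta^{h+1}(x^{h+1}).
\]
Then $\E[Y_\theta^h|z^h]=\ip{\phi^h(z^h)}{\Delta_\theta^h}$, and $Q_\theta$ is the optimal $Q$-function for the reward $r^h+\ip{\phi^h}{\Delta^h_\theta}$. The true optimal $Q$-function $Q_\star$ has a parameter $\theta_\star$ with zero residual. Let $\mu_\pi=(\E_\pi\phi^h(z^h))_h$ and $c_\theta(\pi)=\E_\pi\sum_h(V_\theta^h(x^h)-Q_\theta^h(z^h))$. Telescoping gives
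\begin{equation}\label{eq:value}
J(\pi)=V_\theta^1(x^1)-c_\theta(\pi)-\ip{\mu_\pi}{\Delta_\theta}.
\end{equation}
The \emph{greedy rule} $\pi_v$ at level $h$ maximizes $\ip{\phi^h(x,a)}v$, breaking ties in favor of the lexicographically largest feature.

\begin{lemma}[\cite{gm,fan}]\label{lem:greedy}
For all $v,q\in\R^d$, the function $\E[\ip{\phi^{h+1}(x^{h+1},\pi_v(x^{h+1}))}q\,|\,z^h=z]$ is linear in $\phi^h(z)$.
\end{lemma}

\paragraph{Parameters and conventions.}
For a confidence level $\delta\le1/3$, put
\[
L=\log\frac T\delta,\quad\kappa=\min\{d,\log A\},\quad\tau=T^{0.01},\quad\eta=T^{-0.2},\quad m_0=\lceil T^{0.44}\rceil,\quad m=\lceil T^{0.9}\rceil.
\]
The letter $C$ denotes an absolute constant, and $\pp$ denotes a quantity of the form $(2dHL)^{C}$. Both may change between occurrences. We assume $T\ge(2dHL)^{C_0}$ for an absolute constant $C_0$ that is chosen last. Thus every $\pp$ below is at most $T^{0.001}$, and $L$ exceeds any absolute constant that we need it to exceed.

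\section{Algorithm}

Algorithm~\ref{alg} begins with a warm start and then runs phases that halve an accuracy parameter $\eps$. Each phase builds an experimental design, runs it, and updates an estimate $\hat R$ of $R$. The algorithm stops when $T$ episodes have been played. If a set from which it must choose is empty, it acts arbitrarily from then on. We now describe its components.

\begin{algorithm}[t]
\caption{Blockwise-perturbed $Q$-learning (\alg)}\label{alg}
\DontPrintSemicolon
$\cD_0\gets\textsc{Explore}(m_0,0)$ and $\cD_1\gets\textsc{Explore}(m,1/\tau)$\;
Form $\Theta,\Gamma,\Pi$ and the estimates $\hat\mu,\hat c$. Set $\eps\gets1$ and $\hat R\gets0$\;
\While{$\eps>L^6\sqrt{dH\kappa/T}$}{
$\cP\gets\{\text{mixtures $\nu$ of policies in $\Pi$ with }\hat R(\nu)\le4\eps\}$,\quad $K\gets\{\hat\mu_\nu:\nu\in\cP\}$,\quad $\Lambda\gets\Gamma$\;
\For{$i=1,2,\dots$, as long as $G(\Lambda)>\eps/L$}{
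Choose an experiment $\rho_i$ by \eqref{eq:objective}\;
Play $\rho_i$ for $m$ episodes (its \emph{pilot}) and form $U_i,\Omega_i,M_i$ by \eqref{eq:pilot}\;
$n_i\gets\alpha/\tr(\Lambda^{-1}M_i)$ with $\alpha=1/(dHL^2)$, and $\Lambda\gets\Lambda+n_iM_i$\;}
Choose $\theta\in\Theta$ consistent with every pilot of this phase\;
Play each $\rho_i$ for $\lceil n_i\rceil+m$ fresh episodes and form $\hat\Delta$ by \eqref{eq:est}\;
$\hat J(\pi)\gets-\hat c_\theta(\pi)-\ip{\hat\mu_\pi}{\hat\Delta}$,\quad $\hat R\gets\max_\Pi\hat J-\hat J$,\quad $\eps\gets\eps/2$\;}
Play a minimizer of $\hat R$ in all remaining episodes\;
\end{algorithm}

\paragraph{Residual certificates.}
Let $\cV$ be a $T^{-2}$-net of the ball of radius $T$ in $\R^d$, with $\log|\cV|\le CdL$. A \emph{target} at level $h$ is a function
\[
y(r,x)=\varsigma r+\max\nolimits_a\ip{\phi^{h+1}(x,a)}{q_1}+\ip{\phi^{h+1}(x,\pi_v(x))}{q_2}
\]
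with $\varsigma\in[0,1]$, $\|q_1\|,\|q_2\|\le T$ and $v\in\cV$. It is bounded by $b(y)=1+\|q_1\|+\|q_2\|$. By Lemma~\ref{lem:greedy} and \eqref{eq:john}, its conditional mean is $\ip{\phi^h}{\omega_y}$ for some $\|\omega_y\|\le\sqrt d\,b(y)$. For a list $\cD$ of episodes, write $\phi_t^h=\phi^h(z_t^h)$ and $y_t=y(r_t^h,x_t^{h+1})$. With $\beta=CdL$ for a sufficiently large $C$, define
\begin{gather*}
\|u\|_{\cD,h}=\|u\|+\sum_{t\in\cD}|\ip{\phi_t^h}u|,\qquad\Psi^h_\cD(\omega,y)=\|\omega\|+b(y)+\Bigl(\sum_{t\in\cD}y_t^2\Bigr)^{1/2},\\
\err^h_\cD(\omega,y)=\max_{v\in\cV}\Bigl|\sum_{t\in\cD}\sgn(\ip{\phi^h_t}v)\,(\ip{\phi_t^h}\omega-y_t)\Bigr|+\beta\,\Psi^h_\cD(\omega,y).
\end{gather*}
The last quantity is an observable upper bound on $\|\omega-\omega_y\|_{\cD,h}$ (Lemma~\ref{lem:cert}).

\paragraph{Warm start.}
$\textsc{Explore}(n,\varsigma)$ plays $n$ episodes and returns them. In each one it plays greedily with respect to a $\theta$ that maximizes $V^1_\theta(x^1)$ subject to
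\begin{equation}\label{eq:feasible}
\err^h_\cD(\theta^h,\varsigma r+V_\theta^{h+1})\le\tau\sqrt n\quad\text{for all }h,
\end{equation}
where $\cD$ holds the earlier episodes of the same call.

We call $\theta$ \emph{consistent} with a list $\cD$ if $\|\theta^h\|\le\sqrt d$ and $\err_\cD^h(\theta^h,r+V_\theta^{h+1})\le10\beta\sqrt{d|\cD|}$ for all $h$. Let $\Theta$ be the set of parameters consistent with both $\cD_0$ and $\cD_1$, and fix some $\theta_0\in\Theta$. Define
\[
N_0^h(u)=\|u\|+\|u\|_{\cD_0,h}/\sqrt{m_0},\qquad N_1^h(u)=\|u\|_{\cD_1,h}/\sqrt m.
\]
By John's theorem we can choose $\Gamma=\mathrm{diag}(\Gamma^1,\dots,\Gamma^H)$ such that
\begin{equation}\label{eq:gamma}
\|u\|_{\Gamma^h}\le\frac{N_0^h(u)+N_1^h(u)}{23\beta\sqrt{dH}}\le\sqrt d\,\|u\|_{\Gamma^h},\qquad\text{where }\|u\|_{\Gamma^h}^2=u^\top\Gamma^hu.
\end{equation}
The policy class is the product $\Pi=\prod_h\Pi^h$, where $\Pi^h=\{\pi_v:v\in\cV,\ N_0^h(v-\theta_0^h)\le T^{0.03}\}$.

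\paragraph{Off-policy estimates.}
We evaluate each $\pi\in\Pi$ on two kinds of known cost $\lambda^h(x,a)$: a linear cost $\ip{\phi^h(x,a)}{u^h}$ with $\|u\|_\Gamma\le1$, and a gap $V_\theta^h(x)-Q^h_\theta(x,a)$ with $\theta\in\Theta$. For $q\in\R^{dH}$ put
\[
f_q^h(x)=\lambda^h(x,\pi^h(x))+\ip{\phi^h(x,\pi^h(x))}{q^h},\qquad f_q^{H+1}=0.
\]
The estimate of the expected total cost is $f_q^1(x^1)$, for any $q$ such that, at all levels,
\begin{equation}\label{eq:ope}
\|q^h\|\le\tau,\qquad\err^h_{\cD_0}(q^h,f_q^{h+1})\le\tau\sqrt{m_0},\qquad\err^h_{\cD_1}(q^h,f_q^{h+1})\le T^{-0.08}\sqrt m.
\end{equation}
For a gap this defines $\hat c_\theta(\pi)$. We define $\hat\mu_\pi$ as the vector whose inner products with a fixed $\Gamma$-orthonormal basis are the estimates for the corresponding linear costs. All estimates are extended to mixtures by linearity.

\paragraph{Blockwise perturbed experiments.}
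Let $\gamma$ be a standard Gaussian vector in $\R^{dH}$, and define
\[
F(\gamma)=\max_{s\in K-K}\ip s{\Lambda^{-1/2}\gamma},\qquad G(\Lambda)=\E F(\gamma),\qquad D=\E[F(\gamma)(\gamma\gamma^\top-I)].
\]
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $D$, and let $k$ maximize $k\sigma_k$. Let the rows of $P\in\R^{k\times dH}$ be orthonormal eigenvectors for $\sigma_1,\dots,\sigma_k$. Write $B=P\Lambda^{-1/2}=[B^1\cdots B^H]$ with $B^h\in\R^{k\times d}$.

Split $[H]$ into consecutive blocks $I_1,I_2,\dots$ of length $w=\lceil3dHL/k\rceil$, the last one possibly shorter. Draw $g_1,g_2,\dots$ independently and uniformly from the sphere of radius $\sqrt k$ in $\R^k$, and set
\[
\xi^h=L^4(B^h)^\top g_j\quad\text{for }h\in I_j.
\]
A \emph{blockwise strategy} selects, for each $j$, rules in $\prod_{h\in I_j}\Pi^h$ as a measurable function of $g_j$ alone. It thus defines a random policy $\pi\in\Pi$. The experiment $\rho$ is a blockwise strategy that maximizes, to within $\eps$,
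\begin{equation}\label{eq:objective}
\E\bigl[\ip{\hat\mu_\pi}\xi-\hat R(\pi)\bigr].
\end{equation}
When $\rho$ is played, the $g_j$ are drawn afresh in each episode.

\paragraph{Variance-weighted estimation.}
For an experiment let $\psi^h=B^h\phi^h/\|B^h\phi^h\|$, with $0/0=0$. After its pilot, choose $\theta'\in\Theta$ consistent with that pilot. Summing over the pilot episodes, set
\begin{equation}\label{eq:pilot}
U^h=\frac1m\sum_t\psi_t^h(\phi^h_t)^\top,\quad\Omega^h=\frac I{kH}+\frac1m\sum_t(Y^h_{\theta',t})^2\psi_t^h(\psi_t^h)^\top,\quad M^h=(U^h)^\top(\Omega^h)^{-1}U^h,
\end{equation}
and $M=\mathrm{diag}(M^1,\dots,M^H)$. Hence $\Lambda$ stays block diagonal by level. At the end of the phase, let $\bar Y_i^h$ be the average of $\psi^hY_\theta^h$ over the fresh episodes of $\rho_i$, and set
\begin{equation}\label{eq:est}
\hat\Delta^h=(\Lambda^h)^{-1}\sum_in_i(U_i^h)^\top(\Omega_i^h)^{-1}\bar Y_i^h.
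\end{equation}

\section{Main Result and Applications}

\begin{theorem}[Regret of \alg]\label{thm:main}
There are absolute constants $C,C_0$ with the following property. Under Assumption~\ref{ass}, if $T\ge(2dHL)^{C_0}$ with $L=\log(T/\delta)$, then with probability at least $1-\delta$ Algorithm~\ref{alg} satisfies
\[
\mathrm{Regret}(T)\le CL^6\sqrt{dHT\min\{d,\log A\}}.
\]
\end{theorem}

Since the regret is at most $T$, the bound holds for every $T$ after adding $(2dHL)^{C_0}$. The uniform mixture of the played policies is $\eps$-optimal after $\widetilde O(dH\kappa/\eps^2+\mathrm{poly}(d,H))$ episodes. The exponent $C_0$ is large and we have not optimized it. We do not know whether the rate can be attained in polynomial time.

\subsection{Special Cases}

Linear MDPs satisfy Assumption~\ref{ass}, and so do tabular MDPs with $d=SA$. One algorithm therefore attains the tabular rate $\sqrt{SAHT}$, the rate $\sqrt{dT\log A}$ for linear bandits with stochastic contexts, and the rate $d\sqrt{HT}$ of VO$Q$L. It improves on the last of these whenever $\log A$ is much smaller than $d$. For the example in the introduction, $d=H+1$ and the bound is $\widetilde O(d\sqrt T)$, the rate of a linear bandit on the hypercube. Simulating many actions by few thus costs no more than the factor $\sqrt H$ that time inhomogeneity already requires.

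\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $d\ge4$, $H\ge2$, $A\ge2$ and $T\ge d^2H$.
\begin{itemize}
\item[(a)] Every algorithm has expected regret $\Omega(\sqrt{dHT\min\{d,\log A\}})$ on some linear MDP.
\item[(b)] If Assumption~\ref{ass} is dropped, every algorithm has expected regret $\Omega(\sqrt{dHT\min\{d,H\}})$ on some MDP with two actions, known deterministic transitions, and mean rewards linear in $\phi^h$.
\end{itemize}
\end{theorem}

Both parts embed the standard hypercube construction, as in \cite{lwz,zgs}. The proof is in Appendix~\ref{app:lower}.

\section{Proof Sketch}\label{sec:sketch}

We state the intermediate results here and deduce Theorem~\ref{thm:main} from them. Their complete proofs are in the appendices. We analyze the algorithm as though every phase were completed, which can only increase the regret. Each concentration bound is applied conditionally on the past, with failure probability at most $\delta/T^2$. Up to the first failure fewer than $T$ such bounds are used, so they all hold with probability $1-\delta$. The propositions refer to this event.

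\paragraph{Step 1. The warm start.}

\begin{proposition}\label{prop:warm}
The warm start has regret at most $\sqrt T$, and the following hold.
\begin{itemize}
\item[(a)] $\theta_\star\in\Theta$, every $\theta\in\Theta$ has $\|\Delta_\theta\|_\Gamma\le1$, and $I/\pp\preceq\Gamma\preceq TI$.
\item[(b)] If $\|u\|_\Gamma\le1$, then $|\ip{\mu^h_\pi}{u^h}|\le\pp\min\{\eta,\ R(\pi)/\tau+T^{-0.44}\}$ for every $h$ and every policy $\pi$.
\item[(c)] Some $\pi_\circ\in\Pi$ has $R(\pi_\circ)\le1/T$.
\item[(d)] For every mixture $\nu$ over $\Pi$ and every $\theta\in\Theta$,
\[
|\hat c_\theta(\nu)-c_\theta(\nu)|+\|\hat\mu_\nu-\mu_\nu\|_{\Gamma^{-1}}\le(R(\nu)+T^{-1/2})/\tau.
\]
\end{itemize}
\end{proposition}

The phases maintain the invariant
\begin{equation}\label{eq:inv}
|\hat R(\nu)-R(\nu)|\le R(\nu)/2+\eps\quad\text{for all mixtures $\nu$ over $\Pi$}.
\end{equation}
It holds initially. It implies that $\cP$ contains every $\nu$ with $R(\nu)\le2\eps$, and that $R\le10\eps$ on $\cP$. In every phase $\eps\ge T^{-1/2}$.

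\paragraph{Step 2. A poor design admits an informative experiment.}
The next lemma is the structural property of complete MDPs on which the rate depends.

\begin{lemma}[Checkpoint inequality]\label{lem:check}
Let $0=h_0<\dots<h_s=H$ and $I_j=\{h_{j-1}+1,\dots,h_j\}$. Let $\zeta\in\R^{dH}$ be random with $\|\zeta^h\|\le b$, and form $\xi$ by taking each block from an independent copy of $\zeta$. Let $\cC$ be a set of policies whose mean features at each level $h_j$, $0<j<s$, lie within distance $\iota$ of each other.

Consider the MDP with reward $r^h+\ip{\phi^h}{\xi^h}$, in which each block of $\xi$ is revealed upon entering that block. Its optimal $Q$-function at level $h$ is linear, with a parameter that depends only on the current block of $\xi$. Its greedy policy $\pi$ satisfies
\[
\E\bigl[J(\pi)+\ip{\mu_\pi}\xi\bigr]\ \ge\ \E\sup_{\nu\in\cC}\bigl[J(\nu)+\ip{\mu_\nu}\zeta\bigr]-2H\sqrt d\,(1+Hb)\,\iota.
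\]
\end{lemma}

We apply the lemma to the part of $\cP$ with the largest projected volume and obtain the following.

\begin{proposition}\label{prop:exp}
Suppose \eqref{eq:inv} holds and $G(\Lambda)>\eps/L$. Then the chosen experiment $\rho$ has $R(\rho)\le\pp T^{-0.44}$, and $\ell=\E_\rho\sum_h\|B^h\phi^h\|$ satisfies
\[
\frac{\ell^2}k\ge\frac{(\eps+R(\rho))^2}{CL^{10}dH\kappa}.
\]
\end{proposition}

\paragraph{Step 3. Cost and accuracy of the design.}
Up to logarithms, each episode of an experiment reduces $\log G(\Lambda)$ by at least $\ell^2/k$. This bounds the cost of the design. A sub-Gaussian comparison then shows that $G(\Lambda)$ controls the actual estimation error.

\begin{proposition}\label{prop:loop}
If \eqref{eq:inv} holds, the phase chooses at most $\pp$ experiments, and $\sum_in_i(\eps+R(\rho_i))^2\le CL^{12}dH\kappa$.
\end{proposition}

\begin{proposition}\label{prop:est}
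If \eqref{eq:inv} holds at the start of a phase, it holds for the updated $\hat R$ with $\eps/2$ in place of $\eps$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:est}, the invariant holds throughout. By Propositions~\ref{prop:exp} and~\ref{prop:loop}, a phase with accuracy $\eps$ has regret at most
\[
\sum_i(n_i+2m+1)R(\rho_i)\le CL^{12}dH\kappa/\eps+\pp T^{0.46}.
\]
There are at most $L$ phases, and their accuracies decrease geometrically to $\eps_\star=L^6\sqrt{dH\kappa/T}$. Their total regret is therefore at most $CL^6\sqrt{dH\kappa T}$. The final policy has $\hat R=0$, so $R\le2\eps_\star$ by \eqref{eq:inv}, and it contributes at most $2T\eps_\star$. The warm start contributes at most $\sqrt T$.
\end{proof}

\appendix

\section{Helper Lemmas}

For a compact convex set $S\subset\R^k$, let $\vrad(S)$ be the radius of the Euclidean ball with the same volume. Let $\gw(S)=\E\max_{s\in S}\ip s\gamma$ for a standard Gaussian vector $\gamma$. We use the following classical results.

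\begin{fact}[\cite{pisier}; {\cite[Chapters 1 and 6]{agm}}]\label{fact:ury}
Let $S\subset\R^k$ be compact and convex.
\begin{itemize}
\item[(a)] (Urysohn.) If $g$ is uniform on the sphere of radius $\sqrt k$, then $\E\max_{s\in S}\ip sg\ge\sqrt k\vrad(S)$.
\item[(b)] (Reverse Urysohn.) $\inf_Q\gw(QS)\le C\sqrt k\log(2k)\vrad(S)$, where $Q$ ranges over positive definite matrices of determinant one.
\end{itemize}
\end{fact}

For symmetric bodies, (b) is due to Lewis, Figiel and Tomczak-Jaegermann, and Pisier. The general case follows by applying it to $S-S$ and using the Rogers--Shephard inequality. Polar decomposition allows $Q$ to be positive definite, and both sides vanish if $S$ has empty interior.

\begin{fact}[Talagrand's comparison inequality {\cite[Sections 8.5--8.6]{versh}}]\label{fact:tal}
Let $S=-S$ be compact and convex. Then $\max_{s\in S}\|s\|\le2\gw(S)$. If $\Pr(|\ip Zv|>t)\le2e^{-t^2/4}$ for all unit $v$ and all $t>0$, then $\max_{s\in S}\ip sZ\le C\sqrt{\log(2/\delta')}\gw(S)$ with probability at least $1-\delta'$.
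\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
The bounded functions of $x^{h+1}$ whose conditional mean is linear in $\phi^h$ form a vector space that is closed under bounded pointwise limits. This space contains $x\mapsto\max_a\ip{\phi^{h+1}(x,a)}{v'}$ for every $v'$. Taking a one-sided derivative in direction $q$, it contains the maximum of $\ip{\phi^{h+1}(x,a)}q$ over the actions that are optimal for $v'$. Now let $v'=v+\sum_it^ie_i$ and $t\downarrow0$. At each state, for small $t$, the only feature optimal for $v'$ is the one chosen by $\pi_v$.
\end{proof}

For $u\in\R^{dH}$ define
\[
W_u^h(x)=\sup_\pi\Bigl|\E_\pi\Bigl[\sum_{h'\ge h}\ip{\phi^{h'}}{u^{h'}}\Bigm|x^h=x\Bigr]\Bigr|.
\]
Adding $\ip{\phi^h}{u^h}$ to the reward at every level changes the optimal $Q$-value of any action at state $x$ and level $h$ by at most $W_u^h(x)$.

\begin{lemma}\label{lem:prop}
For every policy $\rho$, $\ \E_\rho W_u^h(x^h)\le\sum_{h'}\bigl(\E_\rho|\ip{\phi^{h'}}{u^{h'}}|+2\sup_\pi|\ip{\mu_\pi^{h'}}{u^{h'}}|\bigr)$.
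\end{lemma}
\begin{proof}
Let $W_\pm$ be the optimal value at level $h$ for the reward $\pm\ip\phi u$, so that $W_u^h=\max(W_+,W_-)$. Let $X$ be the conditional expectation under $\rho$ of $\sum_{h'\ge h}\ip{\phi^{h'}}{u^{h'}}$, given the history up to $x^h$. Then $-W_-\le X\le W_+$, which gives $W_u^h\le|X|+W_++W_-$. Each $\E_\rho W_\pm$ is attained by following $\rho$ up to $x^h$ and then acting optimally, so it is at most $\sum_{h'}\sup_\pi|\ip{\mu_\pi^{h'}}{u^{h'}}|$.
\end{proof}

\begin{lemma}\label{lem:cert}
Let $\cD$ consist of $n\le T$ episodes played with adaptively chosen policies, and let $\rho$ be the uniform mixture of those policies. With probability $1-\delta/T^2$, for all $h$, all targets $y$ and all $\omega,u\in\R^d$,
\begin{gather}
\|\omega-\omega_y\|_{\cD,h}\le\err_\cD^h(\omega,y)\le\|\omega-\omega_y\|_{\cD,h}+2\beta\Psi^h_\cD(\omega,y),\label{eq:cert}\\
\Bigl|\sum_t|\ip{\phi_t^h}u|-n\E_\rho|\ip{\phi^h}u|\Bigr|\le\beta\sqrt n\|u\|,\qquad\sum_ty_t^2\le n\E_\rho y^2+\beta\sqrt n\,b(y)^2.\label{eq:azuma}
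\end{gather}
In particular, $\theta_\star$ is consistent with $\cD$ if $n\ge1$.
\end{lemma}
\begin{proof}
The targets have a cover of accuracy $3T^{-2}$ in the supremum norm and of log-size $CdL$. Azuma's inequality over this cover, and over a net of unit vectors $u$, gives \eqref{eq:azuma}.

For fixed $y$ and $v$, the terms $\sgn(\ip{\phi_t^h}v)(\ip{\phi^h_t}{\omega_y}-y_t)$ are martingale differences bounded by $2b(y)$. Their conditional variances are at most $\E_ty_t^2$, where $\E_t$ conditions on the earlier episodes. Freedman's inequality gives $\sum_t\E_ty_t^2\le2\sum_ty_t^2+CdL\,b(y)^2$ over the cover. Apply it again, with a union bound over the cover, $\cV$ and dyadic values of the variance. The sum of the martingale differences is then at most $\frac\beta2(b(y)+(\sum_ty_t^2)^{1/2})$ in absolute value. This proves the upper bound in \eqref{eq:cert}.

For the lower bound let $u=\omega-\omega_y\neq0$, and take $v\in\cV$ closest to $u/\|u\|$. Then $\sum_t\sgn(\ip{\phi_t^h}v)\ip{\phi^h_t}u\ge\|u\|_{\cD,h}-3\|u\|$, and $3\|u\|\le3\sqrt d\,\Psi^h_\cD\le\frac\beta2\Psi^h_\cD$. The last claim holds because $\Psi^h_\cD\le5\sqrt{dn}$ at $\theta_\star$.
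\end{proof}

We apply Lemma~\ref{lem:cert} to every prefix of $\cD_0$ and $\cD_1$, and to every pilot.

\section{Analysis of the Warm Start}

Let $\bar\rho_0$ and $\bar\rho_1$ be the uniform mixtures of the policies that generated $\cD_0$ and $\cD_1$.

\begin{lemma}\label{lem:explore}
Let $\pi_1,\dots,\pi_n$ be the policies played by $\textsc{Explore}(n,\varsigma)$. Suppose that the optimal parameter for the reward $\varsigma r^h+\ip{\phi^h}{u^h}$ satisfies \eqref{eq:feasible} in every episode. Then every policy $\pi$ satisfies
\[
\varsigma J(\pi)+\ip{\mu_\pi}u\le\frac\varsigma n\sum_tJ(\pi_t)+\frac{\pp\tau}{\sqrt n}.
\]
\end{lemma}
\begin{proof}
Fix a level and drop its index. Set $\Sigma_1=I$ and $\Sigma_{t+1}=\Sigma_t+\phi_t\phi_t^\top/\|\phi_t\|_{\Sigma_t^{-1}}$, with no update if $\phi_t=0$. For $s<t$ we have $|\ip{\phi_s}v|\le\|\phi_s\|_{\Sigma_s^{-1}}\|v\|_{\Sigma_t}$. Hence $\|v\|^2_{\Sigma_t}\le\|v\|_{\Sigma_t}\|v\|_{\cD}$, where $\cD$ holds the first $t-1$ episodes, and so $\|v\|_{\Sigma_t}\le\|v\|_\cD\le t\|v\|$. Since $\det\Sigma_{t+1}=(1+\|\phi_t\|_{\Sigma_t^{-1}})\det\Sigma_t$ and $\|\phi_t\|_{\Sigma_t^{-1}}\le1$, we get $\sum_t\|\phi_t\|_{\Sigma_t^{-1}}\le CdL$. By Freedman's inequality, also $\sum_t\E_{\pi_t}\|\phi\|_{\Sigma_t^{-1}}\le CdL$.

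Let $\theta_t$ be the parameter chosen in episode $t$. By \eqref{eq:feasible} and \eqref{eq:cert}, its Bellman residual for the reward $\varsigma r$ has $\Sigma_t^h$-norm at most $\tau\sqrt n$ at level $h$. Optimism and telescoping give
\[
\varsigma J(\pi)+\ip{\mu_\pi}u\le V^1_{\theta_t}(x^1)\le\varsigma J(\pi_t)+\tau\sqrt n\sum_h\E_{\pi_t}\|\phi^h\|_{(\Sigma_t^h)^{-1}}.
\]
Averaging over $t$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:cover}
For every policy $\pi$, level $h$ and $v\in\R^d$,
\begin{align}
|\ip{\mu_\pi^h}v|&\le\eta N_0^h(v),\label{eq:cov0}\\
|\ip{\mu_\pi^h}v|&\le\bigl(R(\pi)/\tau+\pp T^{-0.44}\bigr)\max\{T^{-0.1}N_0^h(v),N_1^h(v)\}.\label{eq:cov1}
\end{align}
\end{lemma}
\begin{proof}
Let $u$ equal $\pm v$ at level $h$ and zero elsewhere. Let $\theta$ be the optimal parameter for $\varsigma r+\ip\phi u$; its residual for the reward $\varsigma r$ is $u$. The upper bound in \eqref{eq:cert} grows with the data. So $\theta$ is always feasible if, on the final data, $\|v\|_{\cD,h}\le\sqrt n$ and $\Psi\le\pp\sqrt n$ at every level.

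For \eqref{eq:cov0}, scale so that $N_0^h(v)=1$ and consider the first call. All values are bounded by one, so both conditions hold. Lemma~\ref{lem:explore} gives $|\ip{\mu_\pi^h}v|\le\pp\tau/\sqrt{m_0}\le\eta$.

For \eqref{eq:cov1}, scale so that the maximum equals one and consider the second call. Then $\|v\|_{\cD_1,h}\le\sqrt m$, $W_u\le T^{0.1}$, and $\|\theta^{h'}\|\le\pp T^{0.1}$ for all $h'$. By \eqref{eq:azuma}, $\E_{\bar\rho_1}|\ip{\phi^h}v|\le\eta T^{0.1}$. Lemma~\ref{lem:prop} and \eqref{eq:cov0} then give $\E_{\bar\rho_1}W_u^{h'}\le3\eta T^{0.1}$, so $\E_{\bar\rho_1}(W_u^{h'})^2\le3$. Each target $y=\varsigma r+V_\theta^{h'}$ satisfies $|y|\le2+W_u^{h'}$. By \eqref{eq:azuma}, $\sum_ty_t^2\le14m+\pp T^{0.2}\sqrt m\le15m$. Thus $\Psi\le\pp\sqrt m$, and Lemma~\ref{lem:explore} with $\varsigma=1/\tau$ gives the claim.
\end{proof}

If $\|u\|_\Gamma\le1$, then $N_0^h(u^h)+N_1^h(u^h)\le\pp$ by \eqref{eq:gamma}. From \eqref{eq:azuma}, \eqref{eq:cov0} and Lemma~\ref{lem:prop} we obtain
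\begin{equation}\label{eq:smallW}
W_u^h\le\pp,\qquad\E_{\bar\rho_0}W_u^h\le\pp\eta,\qquad\E_{\bar\rho_1}W_u^h\le\pp\eta.
\end{equation}

\begin{lemma}\label{lem:member}
Let $u$ be random with $\|u\|_\Gamma\le\pp$. Suppose that $|\ip{\phi^h(x,a)}v-Q_\star^h(x,a)|\le\E_uW_u^h(x)$ for all $x,a$. Then $N_0^h(v-\theta^h_\star)\le\pp T^{0.02}$.
\end{lemma}
\begin{proof}
By \eqref{eq:john} and \eqref{eq:smallW}, $\|v-\theta_\star^h\|\le\pp$. By \eqref{eq:azuma} and \eqref{eq:smallW}, $\|v-\theta_\star^h\|_{\cD_0,h}\le\pp(m_0\eta+\sqrt{m_0})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:warm}]
The first call has regret at most $m_0$. By Lemma~\ref{lem:explore} with $u=0$, the second has regret at most $\pp\tau^2\sqrt m\le\pp T^{0.47}$.

(a) Lemma~\ref{lem:cert} gives $\theta_\star\in\Theta$. For $\theta\in\Theta$ we have $\|\Delta_\theta^h\|\le3d$, so $(N_0^h+N_1^h)(\Delta_\theta^h)\le23\beta\sqrt d$ by \eqref{eq:cert}. The remaining claims follow from \eqref{eq:gamma}.

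(b) This follows from Lemma~\ref{lem:cover} and \eqref{eq:gamma}.

(c) By (a), Lemma~\ref{lem:member} applies to every $\theta\in\Theta$ with $u=\Delta_\theta$, and in particular to $\theta_0$. By the triangle inequality,
\begin{equation}\label{eq:member}
\text{if $v$ satisfies the hypothesis of Lemma~\ref{lem:member} and $v'\in\cV$ is closest to $v$, then $\pi_{v'}\in\Pi^h$.}
\end{equation}
Round $\theta_\star$ in this way. The resulting greedy policy loses at most $2T^{-2}$ per level.

(d) Fix $\pi\in\Pi$ and a cost of either kind, and let $f^h$ be the true cost-to-go of $\pi$. By Lemma~\ref{lem:greedy} and backward induction, $f=f_{q_\star}$ for some $q_\star$ with $q_\star^h=\omega_{f^{h+1}}$. Moreover $|f^h|\le\pp$ and $\|q_\star^h\|\le\pp$.

We claim that $\E_{\bar\rho_1}|f^h|\le\pp T^{-0.17}$. For a linear cost this follows from \eqref{eq:smallW}. For a gap, write $\pi^h=\pi_v$. Then $N_0^h(\theta^h-v)\le2T^{0.03}$, and
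\[
0\le V_\theta^h(x)-Q_\theta^h(x,\pi_v(x))\le\max_{a,a'}\ip{\phi^h(x,a)-\phi^h(x,a')}{\theta^h-v}.
\]
Under any policy, the mean of the right side has the form $\ip{\mu^h_{\pi'}-\mu^h_{\pi''}}{\theta^h-v}$. By \eqref{eq:cov0} it is at most $4T^{-0.17}$. Applying this to the policy that follows $\bar\rho_1$ and then $\pi$ proves the claim. Now \eqref{eq:cert} and \eqref{eq:azuma} give $\err^h_{\cD_1}(q_\star^h,f^{h+1})\le\pp T^{-0.085}\sqrt m$ and $\err^h_{\cD_0}(q_\star^h,f^{h+1})\le\pp\sqrt{m_0}$. So $q_\star$ satisfies \eqref{eq:ope}.

Let $q$ be any solution of \eqref{eq:ope}, and put $v^h=q^h-\omega_{f_q^{h+1}}$. By \eqref{eq:cert}, $N_0^h(v^h)\le\pp\tau\le T^{0.02}$ and $N_1^h(v^h)\le T^{-0.08}$. Telescoping and \eqref{eq:cov1} give
\[
|f_q^1(x^1)-f^1(x^1)|=\Bigl|\sum_h\ip{\mu_\pi^h}{v^h}\Bigr|\le\pp T^{-0.02}\bigl(R(\pi)+T^{-1/2}\bigr).
\]
Summing over the gap and the $dH$ basis vectors proves (d) for $\pi$. The case of mixtures follows by convexity.
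\end{proof}

\section{Analysis of the Design}

\subsection{The Checkpoint Inequality}

\begin{proof}[Proof of Lemma~\ref{lem:check}]
Define $\theta^{H+1}=0$ and, going backward, $\theta^h=\xi^h+\cT^h\theta^{h+1}$ if $h$ is not the last level of a block. If it is, define $\theta^h=\xi^h+\E[\cT^h\theta^{h+1}]$, with the expectation over the next block of $\xi$. Since the blocks are independent, these are the Bellman optimality equations of the MDP in the statement. Hence the left side of the inequality equals $\E V^1_\theta(x^1)$.

Let $\vartheta^h=\cT^h0$ be the reward parameter. For $0<j<s$ let $v_j=\cT^{h_j}\theta^{h_j+1}-\vartheta^{h_j}$, and let $v_s=0$. The vector $v_j$ depends only on block $j+1$ of $\xi$, and $\ip{\phi^{h_j}}{v_j}$ is the conditional mean of $V_\theta^{h_j+1}$. By \eqref{eq:john}, $\|v_j\|\le\bar b:=\sqrt d(1+Hb)$. For every value of block $j$ of $\xi$ and every policy $\nu$, the Bellman equations within $I_j$ give
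\[
\ip{\mu_\nu^{h_{j-1}}}{v_{j-1}}=\E_\nu V_\theta^{h_{j-1}+1}\ \ge\ \sum_{h\in I_j}\ip{\mu_\nu^h}{\vartheta^h+\xi^h}+\ip{\mu_\nu^{h_j}}{\E v_j}.
\]
For $j=1$ the left side is read as $V^1_\theta(x^1)$. Fix $\nu_0\in\cC$. For $\nu\in\cC$, replacing $\nu$ by $\nu_0$ in the two terms that contain $v_{j-1}$ and $v_j$ costs at most $2\bar b\iota$. Take the supremum over $\nu\in\cC$, and then the expectation:
\[
\ip{\mu_{\nu_0}^{h_{j-1}}}{\E v_{j-1}}-\ip{\mu_{\nu_0}^{h_j}}{\E v_j}\ \ge\ \E\sup_{\nu\in\cC}\sum_{h\in I_j}\ip{\mu_\nu^h}{\vartheta^h+\xi^h}-2\bar b\iota.
\]
The right side involves a single block, so we may replace $\xi$ by $\zeta$ in it. Now sum over $j$. The left sides telescope to $\E V_\theta^1(x^1)$. On the right, the sum of the suprema is at least the supremum of the sum, and $\ip{\mu_\nu}\vartheta=J(\nu)$.
\end{proof}

\subsection{Width, Volume and the Choice of Experiment}

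\begin{lemma}\label{lem:geom}
Let $G=G(\Lambda)>0$, and let $k$ and $B$ be as in the algorithm.
\begin{itemize}
\item[(a)] $\sqrt k\vrad(BK)\ge G/(CL^2)$.
\item[(b)] If $M\succeq0$ and $n\tr(\Lambda^{-1}M)=\alpha\in(0,1]$, then
$G(\Lambda+nM)\le G\cdot\bigl(1-\frac{n\tr(BMB^\top)}{2kL}+C\alpha^2\bigr)$.
\end{itemize}
\end{lemma}
\begin{proof}
The matrix $D$ is the Hessian at zero of the convex function $x\mapsto\E F(x+\gamma)$, so $D\succeq0$. Gaussian integration by parts gives $D=\E[\nabla F(\gamma)\gamma^\top]$. Since $F$ is positively homogeneous, $\tr D=G$. Hence $G=\sum_i\sigma_i\le k\sigma_k\sum_{i\le dH}1/i\le Lk\sigma_k$, and
\begin{equation}\label{eq:D}
D\succeq\sigma_kP^\top P\succeq\frac G{kL}P^\top P.
\end{equation}

(a) Almost surely $\nabla F(\gamma)\in\Lambda^{-1/2}(K-K)$, so $P\nabla F(\gamma)\in B(K-K)$. Also $P\gamma$ is standard Gaussian in $\R^k$. For positive definite $Q$ of determinant one we have $\tr Q\ge k$, and therefore
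\[
2\gw(QBK)=\gw(QB(K-K))\ge\E\ip{QP\nabla F(\gamma)}{P\gamma}=\tr(QPDP^\top)\ge G/L.
\]
Now apply Fact~\ref{fact:ury}(b).

(b) Let $X=n\Lambda^{-1/2}M\Lambda^{-1/2}$, so that $\tr X=\alpha$. Then $G(\Lambda+nM)$ is the mean of $F$ under $\mathcal N(0,(I+X)^{-1})$. The density of this law with respect to the standard Gaussian is $\det(I+X)^{1/2}e^{-\gamma^\top X\gamma/2}\le e^{Z}$, where $Z=(\tr X-\gamma^\top X\gamma)/2\le1$. Since $F\ge0$ and $e^Z\le1+Z+Z^2$,
\[
G(\Lambda+nM)\le G-\tfrac12\tr(DX)+(\E F^2)^{1/2}(\E Z^4)^{1/2}.
\]
The function $F$ is $2G$-Lipschitz by Fact~\ref{fact:tal}, so $\E F^2\le5G^2$ by the Gaussian Poincar\'e inequality. Diagonalizing $X$ and using Minkowski's inequality gives $\E Z^4\le C\alpha^4$. Finally apply \eqref{eq:D} and $PXP^\top=nBMB^\top$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
For a blockwise strategy $\rho$, write $\mathrm{gain}(\rho)=\E\ip{\mu_\pi}\xi$. Let $\zeta=L^4B^\top g$ for a single $g$, uniform on the sphere of radius $\sqrt k$. We have $\|B^\top g\|_\Lambda=\sqrt k$, and $\Lambda\succeq\Gamma$ is block diagonal. Hence $\|\zeta\|_\Gamma\le\pp$ and $\|\xi\|_\Gamma\le\pp$. Also $\|B\|\le\pp$ by Proposition~\ref{prop:warm}(a).

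\emph{A part of $\cP$ with large width.} The checkpoints are the last levels of all blocks but the final one, so there are at most $H/w$ of them. Cover $\cP$ by parts according to which closed grid cube of side $T^{-2}$ contains the true mean features at the checkpoints. Each part is a polytope, and there are at most $(2T^2)^{dH/w}\le e^k$ parts. Their images under $\nu\mapsto B\hat\mu_\nu$ cover $BK$. So the image of some part $\cC$ has volume radius at least $\vrad(BK)/e$. By Fact~\ref{fact:ury}(a), Lemma~\ref{lem:geom}(a) and $G>\eps/L$,
\[
\E\max_{\nu\in\cC}\ip{\hat\mu_\nu}\zeta\ge L\eps/C\ge100\eps.
\]
Since $R\le10\eps$ on $\cP$, Proposition~\ref{prop:warm}(d) gives $\E\max_{\nu\in\cC}\ip{\mu_\nu}\zeta\ge99\eps$.

\emph{A good strategy exists.} Apply Lemma~\ref{lem:check} to $\cC$ and $\zeta/2$, with $\iota=\sqrt d\,T^{-2}$. Given the current block, the resulting $Q$-function differs from $Q_\star^h$ by at most $\E W^h_{\xi/2}$, with the expectation over later blocks. Indeed, revealing all blocks at once gives the upper bound, and following an optimal policy of the original MDP gives the lower bound. By \eqref{eq:member}, rounding its parameters to $\cV$ gives rules in $\Pi^h$, and this loses at most $2T^{-2}$ per level. We obtain a blockwise strategy $\rho'$ with
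\[
\mathrm{gain}(\rho')-2R(\rho')\ge\E\max_{\nu\in\cC}\bigl[\ip{\mu_\nu}\zeta-2R(\nu)\bigr]-\pp T^{-2}\ge78\eps.
\]

\emph{The chosen strategy is good.} By \eqref{eq:inv} and Proposition~\ref{prop:warm}(d), the objective \eqref{eq:objective} of any strategy lies between $\mathrm{gain}-2R-2\eps$ and $\mathrm{gain}-R/3+2\eps$. Hence the chosen $\rho$ satisfies
\begin{equation}\label{eq:gain}
\mathrm{gain}(\rho)\ge R(\rho)/3+\eps.
\end{equation}
Proposition~\ref{prop:warm}(b) gives $\mathrm{gain}(\rho)\le\pp(R(\rho)/\tau+T^{-0.44})$. Together these imply $R(\rho)\le\pp T^{-0.44}$.

\emph{A large gain requires large features.} Let $\Phi_j=\sum_{h\in I_j}B^h\phi^h(z^h)$, so that $\mathrm{gain}(\rho)=L^4\sum_j\E\ip{\Phi_j}{g_j}$. The state at the start of $I_j$ is independent of $g_j$. If the actions in $I_j$ were uniformly random, $\Phi_j$ would also be independent of $g_j$, and the event $\ip{\Phi_j}{g_j}>t\|\Phi_j\|$ would have probability at most $e^{-t^2/2}$. The joint law of $g_j$ and the trajectory in $I_j$ under $\rho$ has density at most $A^w$ with respect to that law. Therefore
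\[
\Pr\nolimits_\rho\bigl(\ip{\Phi_j}{g_j}>t\|\Phi_j\|\bigr)\le A^we^{-t^2/2}.
\]
In addition, $\Phi_j$ lies in a fixed subspace of dimension at most $dw$. The projection of $g_j$ onto it has norm at most $2\sqrt{dwL}$, except with probability $\pp T^{-2}$. Taking the better of the two bounds, $\ip{\Phi_j}{g_j}\le C\sqrt{w\kappa L}\,\|\Phi_j\|$ except with probability $\pp T^{-2}$. Since $|\ip{\Phi_j}{g_j}|\le\pp$ always,
\[
\mathrm{gain}(\rho)\le CL^4\sqrt{w\kappa L}\;\ell+\pp T^{-2}.
\]
Combine this with \eqref{eq:gain} and $kw\le4dHL$.
\end{proof}

\subsection{Cost of the Design}

\begin{lemma}\label{lem:pilot}
Let $\rho$ be an experiment as in Proposition~\ref{prop:exp}. For all $h$ and all $\theta\in\Theta$ consistent with its pilot:
\begin{itemize}
\item[(a)] $\E_\rho\ip{\phi^h}{\Delta_\theta^h}^2\le\pp/\sqrt m$ and $\|U^h\Delta_\theta^h-\E_\rho[\psi^h\ip{\phi^h}{\Delta_\theta^h}]\|\le\pp m^{-3/4}$;
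\item[(b)] $\E_\rho[(Y_\theta^h)^2\psi^h(\psi^h)^\top]\preceq\Omega^h$ and $\sum_h\tr\Omega^h\le8$;
\item[(c)] $\tr(BMB^\top)\ge\ell^2/32$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By consistency, \eqref{eq:cert} and \eqref{eq:azuma}, $\E_\rho|\ip{\phi^h}{\Delta_\theta^h}|\le\pp/\sqrt m$. Since $\|\Delta^h_\theta\|\le3d$, the first claim follows. Bernstein's inequality for each coordinate, over a net of the ball of radius $3d$, gives
\[
\|U^hv-\E_\rho[\psi^h\ip{\phi^h}v]\|\le\pp\bigl(\sqrt{\E_\rho\ip{\phi^h}v^2/m}+1/m\bigr)
\]
for all $v$ in that ball. This proves the second claim.

(b) Write $Y_\star=Y_{\theta_\star}$. By Lemma~\ref{lem:prop}, Proposition~\ref{prop:warm}(a,b) and the first line of this proof, $\E_\rho W^h_{\Delta_\theta}\le\pp\eta$ at every level. Hence $\E_\rho|Y_\theta^h-Y_\star^h|\le\pp\eta$. The same holds for the parameter $\theta'$ in \eqref{eq:pilot}. All these temporal differences are bounded by $\pp$. By Hoeffding's inequality over a net of parameters $\theta'$, both $\Omega^h-I/(kH)$ and $\E_\rho[(Y_\theta^h)^2\psi^h(\psi^h)^\top]$ are within $\pp\eta$ of $\E_\rho[(Y_\star^h)^2\psi^h(\psi^h)^\top]$ in operator norm. This proves the first claim, and reduces the second to $\sum_h\E_\rho(Y_\star^h)^2\le6$.

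The $Y_\star^h$ are martingale differences with sum $J_\star-\sum_hr^h-\sum_he^h$, where $e^h=\max_aQ_\star^h(x^h,a)-Q_\star^h(z^h)\ge0$. Given the history up to $z^h$, the mean of $\sum_{h'\ge h}e^{h'}$ is at most one. Hence $\E(\sum_he^h)^2\le2\E\sum_he^h\le2$, and $\E(\sum_hY_\star^h)^2\le6$.

(c) Let $\hat\ell_h=\tr(U^h(B^h)^\top)$, which is the pilot average of $\|B^h\phi^h\|$. These summands lie in $[0,\pp]$, and $m\ell\ge T^{0.4}/\pp$ by Proposition~\ref{prop:exp}. A multiplicative Chernoff bound gives $\sum_h\hat\ell_h\ge\ell/2$. By two applications of the Cauchy--Schwarz inequality,
\[
\tr(BMB^\top)=\sum_h\bigl\|(\Omega^h)^{-1/2}U^h(B^h)^\top\bigr\|_F^2\ge\sum_h\frac{\hat\ell_h^2}{\tr\Omega^h}\ge\frac{(\sum_h\hat\ell_h)^2}{\sum_h\tr\Omega^h}\ge\frac{\ell^2}{32}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loop}]
Let $\chi_i=n_i\tr(B_iM_iB_i^\top)/(2k_iL)$. The choice of $n_i$ gives $\chi_i\le\alpha\le1$. By Lemma~\ref{lem:pilot}(c) and Proposition~\ref{prop:exp},
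\begin{equation}\label{eq:chi}
\chi_i\ge\frac{n_i(\eps+R(\rho_i))^2}{CL^{11}dH\kappa}.
\end{equation}
In particular $n_i\le\pp T$. Also $\|M_i\|\le k_iH$, so $I/T\preceq\Lambda\preceq T^3I$ during the first $T$ iterations. Each iteration increases $\log\det\Lambda$ by at least $\log(1+\alpha)\ge\alpha/2$. Hence there are at most $8dHL/\alpha\le\pp$ iterations.

By Lemma~\ref{lem:geom}(b), iteration $i$ decreases $\log G$ by at least $\chi_i-C\alpha^2$. The terms $C\alpha^2$ sum to at most $8CdHL\alpha\le1$. Initially $G\le\pp$ by Proposition~\ref{prop:warm}, and before the last iteration $G>\eps/L$. Therefore $\sum_i\chi_i\le\log(\pp L/\eps)+2\le CL$, and \eqref{eq:chi} completes the proof.
\end{proof}

\subsection{Accuracy of the Design}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Condition on everything before the fresh episodes, and write $\Delta=\Delta_\theta$ and $\bar n_i=\lceil n_i\rceil+m$. Let $\varepsilon^h=Y_\theta^h-\ip{\phi^h}{\Delta^h}$, and let $\bar\varepsilon_i^h$ be the average of $\psi^h\varepsilon^h$ over the fresh episodes of $\rho_i$. Write $\bar Y_i^h=U_i^h\Delta^h+b_i^h+\bar\varepsilon_i^h$. Lemma~\ref{lem:pilot}(a) and Bernstein's inequality for the fresh episodes give $\|b_i^h\|\le\pp m^{-3/4}$. In block diagonal notation, $\Lambda=\Gamma+\sum_in_iU_i^\top\Omega_i^{-1}U_i$, so \eqref{eq:est} yields
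\[
\Lambda^{1/2}(\hat\Delta-\Delta)=-\Lambda^{-1/2}\Gamma\Delta+\Lambda^{-1/2}\sum_in_iU_i^\top\Omega_i^{-1}b_i+Z,\qquad Z=\Lambda^{-1/2}\sum_in_iU_i^\top\Omega_i^{-1}\bar\varepsilon_i.
\]
The first term has norm at most $\|\Delta\|_\Gamma\le1$. By the Cauchy--Schwarz inequality, the second has squared norm at most $\sum_in_i\|b_i\|^2_{\Omega_i^{-1}}\le\pp Tm^{-3/2}\le1$.

Fix a unit vector $v$. Then $\ip Zv$ is a sum of independent centered terms, one for each fresh episode. Within an episode the $\varepsilon^h$ are martingale differences. By Lemma~\ref{lem:pilot}(b), the variance of $\ip Zv$ is thus at most $\sum_i(n_i^2/\bar n_i)\,v^\top\Lambda^{-1/2}M_i\Lambda^{-1/2}v\le1$. Since $\|\Lambda^{-1/2}U_i^\top\Omega_i^{-1/2}\|\le n_i^{-1/2}$, each term is at most $\pp\sqrt{n_i}/\bar n_i\le\pp/\sqrt m\le T^{-0.4}$ in absolute value. Bernstein's inequality gives
\[
\Pr(|\ip Zv|>t)\le2e^{-t^2/4}\qquad\text{for }t\le T^{0.4}.
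\]
The truncation $Z\,\mathbf 1\{\|Z\|\le T^{0.4}\}$ satisfies this bound for all $t$. It differs from $Z$ with probability at most $2dH\exp(-T^{0.8}/(4dH))\le\delta/T^2$. Applying Fact~\ref{fact:tal} to $S=\Lambda^{-1/2}(K-K)$, and using $G(\Lambda)\le\eps/L$,
\[
\max_{s\in K-K}\ip s{\hat\Delta-\Delta}\le C\sqrt L\,G(\Lambda)\le\eps/20.
\]

Define the affine function $e(\nu)=[\hat J(\nu)-\hat J(\pi_\circ)]-[J(\nu)-J(\pi_\circ)]$, and note that $\pi_\circ\in\cP$. By \eqref{eq:value},
\[
\hat J(\nu)-J(\nu)+V_\theta^1(x^1)=c_\theta(\nu)-\hat c_\theta(\nu)+\ip{\mu_\nu-\hat\mu_\nu}\Delta-\ip{\hat\mu_\nu}{\hat\Delta-\Delta}.
\]
Proposition~\ref{prop:warm}(a,d) now gives $|e|\le22\eps/\tau+\eps/20\le\eps/10$ on $\cP$. For a general $\nu$, mix it with $\pi_\circ$, giving $\nu$ the weight $\eps/(\eps+R(\nu))$. The mixture has $R\le2\eps$ and so lies in $\cP$. Since $e(\pi_\circ)=0$, we get $|e(\nu)|\le(\eps+R(\nu))/10$ for every $\nu$. It follows that $0\le\max_\Pi\hat J-\hat J(\pi_\circ)\le R(\pi_\circ)+\eps/10$, and hence
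\[
|\hat R(\nu)-R(\nu)|\le R(\nu)/10+\eps/5\le R(\nu)/2+\eps/2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Consider a bandit with $N$ equally likely contexts, actions $a\in\{\pm1\}^k$, and $T\ge Nk^2$. In context $c$ the reward is Bernoulli with mean $1/2+\varepsilon\ip{s_c}a$, where $\varepsilon=\frac18\sqrt{N/T}$ and the $s_c\in\{\pm1\}^k$ are independent and uniform. All means lie in $[1/4,3/4]$. Flipping one coordinate of one $s_c$ changes the law of the history by at most $(T/N)(16/3)(2\varepsilon)^2=1/3$ in relative entropy, and hence by less than $1/2$ in total variation. In every round, each coordinate of the action is therefore wrong with probability at least $1/4$. The expected regret is at least $\varepsilon kT/2=k\sqrt{NT}/16$.

(a) Let $k=\min\{\lfloor\log_2A\rfloor,d-3\}$ and $n=\lfloor(d-3)/k\rfloor$. Identify $2^k$ actions with $\{\pm1\}^k$, and let the others be duplicates. The states are a waiting state, $n$ active states and an absorbing state. Regardless of its actions, the learner waits until a uniformly random level, is in a uniformly random active state at that level, and is then absorbed. It receives the above reward at the active state, with a separate $s_c$ for each level and active state. Three feature coordinates indicate the type of state, and the rest equal $e_j\otimes a$ in active state $j$ and zero elsewhere. This is a linear MDP with $N=nH$ contexts, and $Nk^2\le d^2H$. Since $nk\ge(d-3)/2$, the regret is $\Omega(\sqrt{kdHT})$.

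(b) Let $k=\min\{d-1,\lfloor H/2\rfloor\}$ and $n=\lfloor(d-1)/k\rfloor$. The initial state is a uniform pair $(j,h_\star)\in[n]\times\{k,\dots,H\}$. The state retains this pair and records the first $k$ binary actions as a vector $a\in\{\pm1\}^k$. The only reward is paid at level $h_\star$, with context $(j,h_\star)$. The feature is $(1,e_j\otimes a)$ at that level and zero at the others. Here $N=n(H-k+1)$, so the regret is again $\Omega(\sqrt{kdHT})$, now with $k=\Theta(\min\{d,H\})$. \qed

\end{document}
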